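# A TIGHT EXPONENTIAL LOWER BOUND FOR REPRESENTING PERFECT MATCHINGS BY GENERALIZED INDEPENDENT FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized independent-flow problem of Eguchi, Fujishige and Takabatake combines flows with gains and submodular constraints. We ask whether non-bipartite matching is a special case of it, in the sense that the perfect matching polytope of $K_n$ is an affine image of the feasible region of a small network. We show that the smallest such network has size $2^{\Theta(n)}$, even if arbitrary real gains, arbitrary submodular functions and linear side constraints are allowed. This follows from a strengthening of Rothvoß's theorem on extended formulations: if the perfect matching polytope is an affine image of an affine section of a base polytope on $N$ elements, then $N=2^{\Omega(n)}$. Rothvoß's theorem is the case in which the base polytope is a simplex. Our results concern exact representations only.

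**Keywords:** Generalized flow, independent flow, submodular function, matching polytope, extended formulation

## 1. Introduction

Independent flows, due to Fujishige [7], and the equivalent submodular flows of Edmonds and Giles [4] include bipartite matching, network flows and matroid intersection. Eguchi, Fujishige and Takabatake [5] added gain factors on the arcs and solved the resulting *generalized independent-flow problem* in polynomial time. Non-bipartite matching [3] is the best-known tractable problem that has not been placed in this framework.

In this paper we ask whether it can be placed there. Is the perfect matching polytope of $K_n$ an affine image of the feasible region of a small generalized independent-flow network, possibly with linear side constraints? We impose no computability condition on the submodular functions, so the question is purely geometric.

The corresponding question for linear programs goes back to Yannakakis [16]. Rothvoß [13] proved that $2^{\Omega(n)}$ inequalities are necessary. Braun and Pokutta [1] extended this to approximate formulations, and a recent preprint [9] extends it to semidefinite ones. Fiorini and Pashkovich [6] proved exponential bounds for uncapacitated flows, and proposed to study the expressive power of other modeling tools, among them polymatroid intersection.

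These theorems do not settle our question, because a single submodular constraint may itself need an exponentially large formulation. Rothvoß [12] proved this for matroid polytopes by counting, and the counting method carries over to semidefinite formulations [2]. Nor does it suffice to count the inequalities needed near one feasible flow. The cones at the vertices of the perfect matching polytope have small formulations, as shown by Ventura and Eisenbrand [14].

We prove that the answer is negative, with the optimal order of the exponent. If an affine section of a base polytope on $N$ elements maps affinely onto the perfect matching polytope of $K_n$, then $N=2^{\Omega(n)}$ (Theorem 4.5). A polytope with $N$ facets is affinely isomorphic to a section of a simplex, which is a base polytope on $N$ elements. Hence the theorem contains that of [13], which we do not use.

Our starting point is the lemma on which the residual networks of [5] are built: the difference of two bases is the boundary of a flow on exchangeable pairs. We compare such flows issuing from different perfect matchings. Their boundaries satisfy linear relations, and we construct a nonlinear potential that violates one of them. The technique of hiding a constant-size configuration among random blocks is due to Razborov [11] and Rothvoß [13]. Freezing a random number of coordinates is a device familiar from correlation rounding (see, e.g., [10]).

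Section 2 collects definitions and two lemmas. Section 3 states the problem and derives a normal form for the residual flows of a representation. Section 4 proves the lower bound.

## 2. Definitions and Preliminaries

We write $\chi_S$ for the characteristic vector of a set $S$, and $\chi_v$ for $\chi_{\{v\}}$. For a real number or function $q$ we put $q_+=\max\{q,0\}$ and $q_-=\max\{-q,0\}$.

### 2.1. Submodular systems

Let $E$ be a finite set and $f:2^E\to\mathbf R$ a submodular function with $f(\emptyset)=0$. Its *base polytope* is
$$\mathrm B(f)=\{y\in\mathbf R^E\mid y(S)\le f(S)\ (S\subseteq E),\ y(E)=f(E)\}.$$
We put $\hat f(p)=\max\{\langle p,y\rangle\mid y\in\mathrm B(f)\}$ for $p\in\mathbf R^E$.

A direct product of base polytopes is a base polytope. So is any nonempty intersection of a bounded box with the base polyhedron of a submodular system on a distributive lattice (see [8]).

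The following lemma is due to Wallacher and Zimmermann [15] and appears as Lemma 2.1 in [5]. Its last condition says that the flow respects the exchange capacities.

**Lemma 2.1** ([15]): *For $y_0,y\in\mathrm B(f)$ there is $\varphi:E\times E\to\mathbf R_+$ such that*
$$y-y_0=\sum_{u,v}\varphi(u,v)(\chi_v-\chi_u),\qquad y_0+\varphi(u,v)(\chi_v-\chi_u)\in\mathrm B(f)\quad(u,v\in E).$$

### 2.2. Perfect matchings

Let $V$ be the vertex set of $K_n$, where $n\ge6$ is even. The convex hull $\mathrm{PM}_n$ of the characteristic vectors of the perfect matchings has dimension $n(n-3)/2\ge n$. Let $\mathcal O$ be the family of subsets of $V$ of odd size. For $U\in\mathcal O$ and a perfect matching $M$ define the *slack*
$$s(U,M)=|M\cap\delta(U)|-1\ge0, \tag{2.1}$$
where $\delta(U)$ is the set of edges with exactly one end in $U$. We call $U$ *tight for* $M$ if $s(U,M)=0$. Every odd set is tight for some $M$.

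### 2.3. An entropy estimate

The next lemma is standard.

**Lemma 2.2:** *Let $\Sigma$ be a finite set and let $F:\Sigma^k\to[0,1]$ have mean $\mu>0$ under the uniform distribution. Let $F_i(\sigma)$ be its mean given that the $i$th coordinate is $\sigma$. Then*
$$\frac1k\sum_{i=1}^k\max_{\sigma,\tau\in\Sigma}|F_i(\sigma)-F_i(\tau)|\le|\Sigma|\,\mu\sqrt{\frac{2\ln(1/\mu)}{k}}.$$

(Proof) The distribution with density $F/\mu$ has relative entropy at most $\ln(1/\mu)$ with respect to the uniform one. Hence the relative entropies $D_i$ of its marginals have sum at most $\ln(1/\mu)$. Pinsker's inequality gives $\sum_\sigma|F_i(\sigma)-\mu|\le|\Sigma|\mu\sqrt{2D_i}$. Average over $i$ and apply the Cauchy–Schwarz inequality. □

## 3. The Representation Problem

### 3.1. Problem description

A generalized independent-flow network [5] consists of a digraph $(W,\mathcal A)$, finite capacities $c\ge0$, gains $\alpha>0$, disjoint sets $S^+,S^-\subseteq W$, and a submodular system on each of $S^+$ and $S^-$. The boundary of $\varphi\in\mathbf R^{\mathcal A}$ is
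$$\partial\varphi(v)=\sum_{a\text{ leaving }v}\varphi(a)-\sum_{a\text{ entering }v}\alpha(a)\varphi(a).$$
The flow $\varphi$ is *feasible* if $0\le\varphi\le c$, the boundary vanishes outside $S^+\cup S^-$, and the restrictions of $\partial\varphi$ to $S^+$ and of $-\partial\varphi$ to $S^-$ are bases of the two systems.

We also allow any number of linear side equations and $k$ linear side inequalities in $\varphi$. The *size* of the network is $|W|+|\mathcal A|+k$. It *represents* a polytope if some affine map sends its set of feasible flows onto that polytope. All data may be arbitrary reals.

More generally, a *submodular lift* of size $N$ of a polytope $Q$ consists of a base polytope $\mathrm B(f)$ on $N$ elements, an affine subspace $H$, and an affine map $\pi$ with $\pi(\mathrm B(f)\cap H)=Q$.

**Lemma 3.1:** *A polytope represented by a network of size $N$ has a submodular lift of size at most $2N$.*

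(Proof) Each arc flow, and the slack of each side inequality, ranges over a bounded interval $[0,b]$. Encode it by the segment $\{(t,b-t)\mid0\le t\le b\}$, which is a base polytope on two elements. Intersect the two base polyhedra of the network with boxes that contain the boundaries of all feasible flows. The product of these polytopes is a base polytope on at most $2N$ elements, and all remaining constraints are linear equations. □

### 3.2. Residual flows

The following theorem contains all that we use about a lift. It replaces the elements of $E$ by functions on $\mathcal O$ and removes differences of scale between them.

**Theorem 3.2:** *Suppose that $\mathrm{PM}_n$ has a submodular lift of size $N$. Then $N\ge n$, and there exist*

- *a set $\Omega$ of at most $N^3$ functions $x:\mathcal O\to[0,1]$,*
- *a vector $z_M\in\mathbf R^\Omega$ for each perfect matching $M$, and*
- *a flow $\Phi_{M_0,M}:\Omega\times\Omega\to\mathbf R_+$ for each pair of perfect matchings,*

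*such that every $\Phi=\Phi_{M_0,M}$ has the following properties.*

(i) $\sum_{x,x'}\Phi(x,x')(\chi_x-\chi_{x'})=z_{M_0}-z_M$.

(ii) $\sum_{x,x'}\Phi(x,x')\le N^8$.

(iii) *If $U$ is tight for $M_0$, then $x(U)\ge x'(U)$ whenever $\Phi(x,x')>0$, and*
$$\sum_{x,x'}\Phi(x,x')\,(x(U)-x'(U))=s(U,M).$$

(Proof) Comparing dimensions gives $N\ge n$. For each $M$ choose $y_M\in\mathrm B(f)\cap H$ with $\pi(y_M)=\chi_M$.

For $U\in\mathcal O$, the affine function $y\mapsto\pi(y)(\delta(U))-1$ has minimum zero on $\mathrm B(f)\cap H$. By linear programming duality it agrees on $H$ with an affine function that has minimum zero on $\mathrm B(f)$. Thus there is $p_U\in\mathbf R^E$ with
$$\hat f(p_U)-\langle p_U,y_M\rangle=s(U,M)\quad\text{for all }M. \tag{3.1}$$

Let $\varphi=\varphi_{M_0,M}$ be the flow of Lemma 2.1 for $y_0=y_{M_0}$ and $y=y_M$. For every $U$, the lemma and (3.1) give
$$\sum_{u,v}\varphi(u,v)(p_U(u)-p_U(v))=s(U,M)-s(U,M_0), \tag{3.2}$$
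$$\varphi(u,v)(p_U(u)-p_U(v))\ge-s(U,M_0)\qquad(u,v\in E). \tag{3.3}$$
Slacks are at most $n/2$, so each term of (3.2) has absolute value at most $N^2n/2\le N^3$. Let $\omega(u,v)$ be the maximum of $\varphi_{M_0,M}(u,v)$ and $\varphi_{M_0,M}(v,u)$ over all $M_0,M$. Then
$$\omega(u,v)\,|p_U(u)-p_U(v)|\le N^3\quad\text{for all }U,u,v. \tag{3.4}$$

Up to an additive constant, $p_U=\sum_S\lambda_{U,S}\chi_S$. Here $S$ runs over the fewer than $N$ proper nonempty upper level sets of $p_U$, and $\lambda_{U,S}>0$. Put $\omega(S)=\max\{\omega(u,v)\mid u\in S,\ v\notin S\}$. By (3.4), $\lambda_{U,S}\,\omega(S)\le N^3$.

For each of the at most $N^2$ positive values $t$ taken by $\omega(u,v)$, and each $v\in E$, define
$$x_{t,v}(U)=\frac{t}{N^4}\sum_{S:\ \omega(S)=t}\lambda_{U,S}\,\chi_S(v)\in[0,1].$$
Let $\Omega$ be the set of these functions, equal functions being identified, and put
$$z_M=\sum_{t,v}\frac{N^4}{t}\,y_M(v)\,\chi_{x_{t,v}}.$$
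To obtain $\Phi_{M_0,M}$, send $(N^4/t)\varphi_{M_0,M}(u,v)$ units from $x_{t,u}$ to $x_{t,v}$ for all $t,u,v$, and delete the loops. Then (i) holds.

If $\varphi(u,v)>t$, no set $S$ with $\omega(S)=t$ separates $u$ from $v$, so the corresponding arc is a loop. Hence each of the at most $N^4$ triples $(t,u,v)$ contributes at most $N^4$ units. This gives (ii).

Let $U$ be tight for $M_0$. By (3.3), $\varphi(u,v)>0$ implies $p_U(u)\ge p_U(v)$, and hence $x_{t,u}(U)\ge x_{t,v}(U)$ for all $t$. Sets with $\omega(S)=0$ separate no arc that carries flow, so the sum in (iii) equals the sum in (3.2). This proves (iii). □

## 4. The Lower Bound

We suppose that, along an infinite sequence of values of $n$, there are lifts with $\ln N=o(n)$, and we derive a contradiction. Asymptotic notation refers to this sequence. Fix the objects of Theorem 3.2 and put
$$L=\lfloor(n-22)/26\rfloor,\qquad\eta=N^{-15}.$$
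When $|\Sigma|=O(1)$ and $k\ge L/2$, every $F:\Sigma^k\to[0,1]$ with mean $\mu$ satisfies
$$\frac1k\sum_{i=1}^k\max_{\sigma,\tau}|F_i(\sigma)-F_i(\tau)|\le o(1)\,(\mu+\eta), \tag{4.1}$$
uniformly in $F$. For $\mu\ge\eta^2$ this follows from Lemma 2.2, and for $\mu<\eta^2$ from $F_i(\sigma)\le|\Sigma|\mu$.

### 4.1. A random window

Using a uniformly random permutation, divide $V$ into the following parts:

- a *window* $X$ of 22 labeled vertices, consisting of four 5-sets $T_1,\dots,T_4$ and two vertices $r,r'$;
- *pairs* $P_1,\dots,P_L$;
- $L$ *blocks* of each of the sizes 4, 8 and 12;
- a remainder of fewer than 26 vertices, with a fixed perfect matching.

Choose $j$ uniformly from $\{0,\dots,\lfloor L/2\rfloor\}$. *Freeze* each of $P_1,\dots,P_j$ as "in" or "out" by a fair coin. The other pairs are *free*. We call the outcome of all these choices the *frame*, and $\mathbf E$ denotes expectation over it.

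For an odd set $A\subseteq X$, let $\mathcal U(A)$ be the family of sets that consist of $A$, the pairs frozen "in", and any collection of free pairs. For a function $F$ on $\mathcal O$, let $F[A]$ be its average over $\mathcal U(A)$.

A *completion* of a perfect matching $m$ of $X$ adds to it the edges $P_1,\dots,P_L$, the matching of the remainder, and any perfect matching in each block. All sets of $\mathcal U(A)$ have the same slack $s(A,m)=|m\cap\delta(A)|-1\le10$ for all completions of $m$.

Let $z_m$ be the average of $z_M$ over the completions $M$ of $m$. Let $\Phi_{m_0,m}$ be the average of $\Phi_{M_0,M}$ over independent completions of $m_0$ and $m$. This flow has boundary $z_{m_0}-z_m$ and total value at most $N^8$.

Call $(A,m_0,m)$ a *configuration* if $A$ is tight for $m_0$. Its *weight* on an arc $e=(x,x')$ is
$$w(e)=\Phi_{m_0,m}(e)\,d_e(A),\qquad\text{where } d_e(A)=(x-x')_+[A].$$
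By Theorem 3.2 (iii), for every frame,
$$\sum_ew(e)=s(A,m),\qquad\text{and}\qquad \Phi_{m_0,m}(e)>0\ \Longrightarrow\ x\ge x'\text{ on }\mathcal U(A). \tag{4.2}$$
In particular, if $A$ is also tight for $m$, then $x=x'$ on $\mathcal U(A)$ for all arcs that carry flow. Two configurations with weights $w,w'$ are *equivalent* if $\mathbf E\sum_e|w(e)-w'(e)|=o(1)$.

The *class* $C(x)$ of $x\in\Omega$ is the set of functions in $\Omega$ that agree with $x$ on $\mathcal U(\{r\})$. A singleton is tight for every matching. Therefore each arc that carries flow in any $\Phi_{m_0,m}$ has both ends in the same class.

For $F:\mathcal O\to[0,1]$, an odd set $B\subseteq X$ and a 2-set $P\subseteq X\setminus B$, define
$$\theta(F;B,P)=\frac{|F[B\cup P]-F[B]|}{F[B\cup P]+F[B]+\eta}\le1.$$
For $x\in\Omega$, let $\Theta(x;B,P)$ be the average of $\theta((x-o)_+;B,P)+\theta((x-o)_-;B,P)$ over $o\in C(x)$.

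The next lemma says that the parts of the window that create no slack are hardly noticed by the flow.

**Lemma 4.1:** *Let $(A,m_0,m)$ be a configuration with weight $w$.*

(a) *Let $Y\subseteq X\setminus A$ have size 4, 8 or 12, and suppose that no edge of $m_0$ or $m$ has exactly one end in $Y$. Then changing $m_0$ and $m$ arbitrarily inside $Y$ gives an equivalent configuration.*

(b) *If $P$ is a common edge of $m_0$ and $m$ disjoint from $A$, then $(A\cup P,m_0,m)$ is equivalent to $(A,m_0,m)$.*

(c) *If moreover $r\notin P$, then for every odd $B\subseteq X\setminus P$,*
$$\mathbf E\sum_{e=(x,x')}w(e)\,\bigl(\Theta(x;B,P)+\Theta(x';B,P)\bigr)=o(1).$$

(Proof) (a) Regard $Y$ and the $L$ blocks of the same size as $L+1$ labeled sets. Condition on the frame, except for which of these sets is $Y$. This choice is uniform, and $d_e(A)$ does not depend on it.

Let $\Sigma$ be the set of ordered pairs of perfect matchings of a labeled $|Y|$-set. For fixed $e$, regard $N^{-8}\Phi_{M_0,M}(e)$, averaged over the blocks of the other sizes, as a function on $\Sigma^{L+1}$. Let $\mu_e$ be its mean. By (4.1), the expected total difference of the two weights is at most
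$$o(1)\sum_eN^8(\mu_e+\eta)\,d_e(A)\le o(1)\,\bigl(s(A,m)+N^{14}\eta\bigr)=o(1).$$

(b) Condition on the frame, except for the order of the $L+1$ pairs $P,P_1,\dots,P_L$, the number $j$, and the frozen values. This determines $\Phi=\Phi_{m_0,m}$, since all these pairs are edges of both matchings.

Generate the rest as follows. List the pairs in a uniformly random order $Q_1,\dots,Q_{L+1}$, and choose $\zeta\in\{0,1\}^{L+1}$ uniformly. Then choose $j$, put $P=Q_{j+1}$, and freeze $Q_1,\dots,Q_j$ according to $\zeta$, with 1 meaning "in".

Let $\mathcal U^i(A)$ be the family obtained from $A$ when $Q_1,\dots,Q_i$ are frozen according to $\zeta$ and all later pairs are free. Define $d^i_e=d^i_e(A)$ and $C^i(x)$ by using $\mathcal U^i$ in place of $\mathcal U$. Then $\mathcal U^j(A)=\mathcal U(A)\cup\mathcal U(A\cup P)$, and $\sum_e\Phi(e)d^i_e=s(A,m)$ for every $i$.

Given $j$ and the frozen pairs with their values, $P$ is uniform among at least $L/2$ remaining pairs. Apply (4.1) to $(x-x')_+$ on the cube $\mathcal U^j(A)$. The average of $|d_e(A\cup P)-d_e(A)|$ over $P$ is at most $o(1)(d^j_e+\eta)$. Multiplying by $\Phi(e)$ and summing over $e$ proves (b).

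(c) We keep this notation and treat the end $x$. The proof for $x'$ is the same. We have $C^j(x)\subseteq C(x)$. Let $\Theta^j$ be defined like $\Theta(x;B,P)$, but with $o$ ranging over $C^j(x)$. Then
$$\Theta(x;B,P)\le\Theta^j+2\ln\frac{|C(x)|}{|C^j(x)|}. \tag{4.3}$$

For the first term, use $d_e(A)\le2d_e^j$. Neither $d_e^j$ nor $C^j(x)$ depends on which of the remaining pairs is $P$. For fixed $x$ and $o$, apply (4.1) to $(x-o)_\pm$ on the cube $\mathcal U^j(B)$. The denominator of $\theta$ is $2\mu+\eta$, so the average of $\theta((x-o)_\pm;B,P)$ over $P$ is $o(1)$. Hence $\mathbf E\sum_ew(e)\Theta^j=o(1)$.

For the second term, note that $d_e(A)=d_e^{j+1}$ and $C(x)=C^{j+1}(x)$ when $\zeta_{j+1}=0$. This event has probability $1/2$ and is independent of the frame. Moreover, $d_e^{j+1}$ is the average of $d_e^{L+1}$ over $\zeta_{j+2},\dots,\zeta_{L+1}$. Therefore
$$\mathbf E\sum_ew(e)\ln\frac{|C(x)|}{|C^j(x)|}\le2\,\mathbf E\sum_e\Phi(e)\,d_e^{L+1}\ln\frac{|C^{j+1}(x)|}{|C^j(x)|}.$$
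For a fixed order and fixed $\zeta$, the classes $C^i(x)$ increase with $i$. The logarithms on the right thus telescope when we average over $j$. The right side is at most $2\cdot10\cdot\ln(N^3)/(L/2)=o(1)$. □

### 4.2. A potential and a linear relation

Let $I$ range over the six index sets $1,2,3,4,123,124$, and put
$$A_I=\{r,r'\}\cup\bigcup_{i\in I}T_i.$$
For a real function $q$ on $\mathcal O$ write $q_I=q[A_I]$ and $|q|_I=|q|[A_I]$. Define
$$\nu_1(q)=2|q|_1+2|q|_3+|q|_{123},\qquad\nu_2(q)=2|q|_2+2|q|_4+|q|_{124},$$
$$D(q)=q_1+q_2+q_3-q_{123},\qquad R(q)=q_4-q_3+q_{123}-q_{124}.$$
Let $\|q\|=\nu_1(q)+\nu_2(q)$. This is a seminorm, and both $|D(q)|$ and $|R(q)|$ are at most $\|q\|$.

Let $\kappa(q)$ be 0 if $\nu_1(q)/\|q\|\le2/5$, be 1 if this ratio is at least $3/5$, and be linear in the ratio in between. Put $\kappa(q)=0$ if $\|q\|=0$. Our potential on $\Omega$ is
$$\Psi(x)=\frac1{|C(x)|}\sum_{o\in C(x)}\psi(x-o),\qquad\text{where }\psi(q)=D(q)+\kappa(q)R(q). \tag{4.4}$$

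If $\|q\|$ and $\|q'\|$ are positive, the ratios $\nu_1/\|\cdot\|$ at $q$ and $q'$ differ by at most $\|q-q'\|/\|q'\|$. Hence $|\kappa(q)-\kappa(q')|\le5\|q-q'\|/\|q'\|$, and this remains true when $\|q\|=0$. Together with the identity
$$\kappa(q)R(q)-\kappa(q')R(q')=\kappa(q)R(q-q')+(\kappa(q)-\kappa(q'))R(q'), \tag{4.5}$$
it shows that $|\psi(q)-\psi(q')|\le7\|q-q'\|$. Thus
$$|\Psi(x)-\Psi(x')|\le7\|x-x'\|\quad\text{whenever }C(x)=C(x'). \tag{4.6}$$

For a perfect matching $m$ of $X$ put $g(m)=\mathbf E\langle\Psi,z_m\rangle$. Then
$$g(m_0)-g(m)=\mathbf E\sum_{e=(x,x')}\Phi_{m_0,m}(e)\,(\Psi(x)-\Psi(x')). \tag{4.7}$$

For nonnegative integers $h,l$ with $h+l\in\{1,3,5\}$, say that $m$ has *type* $(h,l)$ if it consists of

- the edge $rr'$,
- $h$ edges between $T_1$ and $T_2$, and $h$ edges between $T_3$ and $T_4$,
- $l$ edges between $T_1$ and $T_3$, and $l$ edges between $T_2$ and $T_4$,
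- and edges that lie inside single sets $T_i$.

Permuting the labels within each $T_i$ preserves both $\Psi$ and the distribution of the frame. Hence all matchings of type $(h,l)$ have the same value $g(h,l)$.

A matching of type $(1,0)$ or $(0,1)$ is called a *reference*. All six sets $A_I$ are tight for a reference $m_0$. So (4.2) and (4.6) give, on the arcs that carry flow in $\Phi_{m_0,m}$,
$$|\Psi(x)-\Psi(x')|\le7\|x-x'\|\le14\sum_Id_e(A_I). \tag{4.8}$$
If $m$ is also a reference, the right side vanishes. Hence $g(1,0)=g(0,1)$, and we put $G(h,l)=g(1,0)-g(h,l)$.

**Lemma 4.2:** *Let $m_0$ be a reference. Let $Y_1,Y_2$ be disjoint sets of size 4 or 8, each a union of edges of $m_0$ that lie inside single sets $T_i$. Let $m_1$ and $m_2$ arise from $m_0$ by rematching $Y_1$ and $Y_2$, respectively, and let $m_{12}$ arise by making both changes. Then*
$$g(m_0)-g(m_{12})=\bigl(g(m_0)-g(m_1)\bigr)+\bigl(g(m_0)-g(m_2)\bigr)+o(1).$$

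(Proof) Write $\Phi_1,\Phi_2,\Phi_{12}$ for the flows from $m_0$ to $m_1,m_2,m_{12}$. By (4.7) and (4.8), it suffices to prove for each $A=A_I$ that
$$\mathbf E\sum_e|\Phi_1(e)+\Phi_2(e)-\Phi_{12}(e)|\,d_e(A)=o(1). \tag{4.9}$$
Since $s(A,m_{12})=s(A,m_1)+s(A,m_2)$, the sum without absolute values is zero by (4.2). It is therefore enough to bound the positive part.

Suppress $e$ and put $d=d_e(A)$, $d_1=d_e(A\setminus Y_2)$ and $d_2=d_e(A\setminus Y_1)$. The sets $A\cap Y_1$ and $A\cap Y_2$ are unions of edges of $m_0$. Parts (b) and (a) of Lemma 4.1 give, for $i=1,2$,
$$\mathbf E\sum_e\Phi_i|d-d_i|=o(1),\qquad\mathbf E\sum_e|\Phi_i-\Phi_{12}|\,d_i=o(1). \tag{4.10}$$

The set $A\setminus Y_1$ is tight for both $m_0$ and $m_1$, so $\Phi_1d_2=0$ on every arc. Thus at most one of the two numbers $b_i=\min\{\Phi_i,\Phi_{12}\}\min\{d,d_i\}$ is positive, and $b_1+b_2\le\Phi_{12}d$. Consequently
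$$(\Phi_1+\Phi_2-\Phi_{12})_+\,d\le\sum_{i=1}^2(\Phi_id-b_i)\le\sum_{i=1}^2\bigl(\Phi_i|d-d_i|+|\Phi_i-\Phi_{12}|\,d_i\bigr).$$
Now (4.9) follows from (4.10). □

**Lemma 4.3:** $G(3,0)=G(0,3)+o(1)$.

(Proof) A reference has two edges inside each $T_i$. Let $Y_1$ consist of one of them from each $T_i$, and $Y_2$ of the other. Rematching $Y_1$ or $Y_2$ can add any of $(2,0)$, $(1,1)$, $(0,2)$ to the type. So Lemma 4.2 gives
$$G(\rho+K+K')=G(\rho+K)+G(\rho+K')+o(1)$$
for $\rho\in\{(1,0),(0,1)\}$ and any two such increments $K,K'$.

Compute $G(4,1)$ and $G(3,2)$, first with $\rho=(1,0)$ and then with $\rho=(0,1)$. Up to $o(1)$,
$$G(3,0)+G(2,1)=G(4,1)=2G(2,1),$$
$$2G(2,1)=G(3,2)=G(1,2)+G(2,1).$$
Hence $G(3,0)$, $G(2,1)$ and $G(1,2)$ agree up to $o(1)$. The same computation for $G(1,4)$ gives $G(0,3)=G(1,2)+o(1)$. □

This is where we use that the graph is not bipartite. The five vertices of $T_i$ are interchangeable, although they can be matched to one another.

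### 4.3. Evaluation of the potential

We now compute the two sides of Lemma 4.3 separately.

**Lemma 4.4:** $G(3,0)=4+o(1)$ *and* $G(0,3)=o(1)$.

(Proof) For $ik\in\{12,34,13,24\}$, let $m_0$ be a reference with an edge between $T_i$ and $T_k$. Obtain $m$ by replacing one edge inside $T_i$ and one edge inside $T_k$ with two edges between $T_i$ and $T_k$. Put $H_{ik}=g(m_0)-g(m)$. By Lemma 4.2,
$$G(3,0)=H_{12}+H_{34}+o(1),\qquad G(0,3)=H_{13}+H_{24}+o(1). \tag{4.11}$$

Fix $ik$, and put $\Phi=\Phi_{m_0,m}$ and $Y=X\setminus(T_i\cup T_k)$. The slack $s_I=s(A_I,m)$ is 2 if $I$ contains exactly one of $i$ and $k$, and is 0 otherwise. By (4.2),
$$\sum_{e=(x,x')}\Phi(e)\,(x-x')_I=s_I. \tag{4.12}$$

*Regular triples.* Consider triples consisting of a frame, an arc $e=(x,x')$ with $\Phi(e)>0$, and a function $o\in C(x)=C(x')$. Give such a triple the mass
$$\Pr(\text{frame})\cdot\Phi(e)\,\|x-x'\|\,/\,|C(x)|.$$
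The total mass is $O(1)$. The factor $\Phi(e)\|x-x'\|$ is a sum, with coefficients 1 and 2, of the weights of the configurations $(A_I,m_0,m)$ with $s_I=2$.

Take one such configuration, say with $i\in I$ and $k\notin I$. Then $A_I\setminus T_i$ is a union of common edges of $m_0$ and $m$. By Lemma 4.1 (b), the configuration is equivalent to $(T_i,m_0,m)$. Let $P$ be any 2-subset of $Y\setminus\{r\}$. Since $|Y|=12$, Lemma 4.1 (a) lets us rematch $Y$ so that $P$ is an edge of both matchings, and then Lemma 4.1 (c) applies. As $\Theta\le2$, its conclusion carries over to equivalent configurations.

There are only constantly many choices of $I$, $P$ and $B$. By Markov's inequality there is $\varepsilon=o(1)$ such that, outside a set of triples of mass $o(1)$,
$$\theta(q_\pm;B,P)\le\varepsilon\qquad\text{for } q=x-o\text{ and }q=x'-o,$$
for all 2-sets $P\subseteq Y\setminus\{r\}$ and all odd $B\subseteq X\setminus P$. Call such triples *regular*.

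For a regular triple and either choice of $q$, we may add pairs one at a time. Let $B\subseteq B'\subseteq X$ be odd sets with $B'\setminus B\subseteq Y\setminus\{r\}$. Then
$$\bigl|q[B']-q[B]\bigr|+\bigl||q|[B']-|q|[B]\bigr|\le O(\varepsilon)\bigl(\min\{|q|[B],|q|[B']\}+\eta\bigr). \tag{4.13}$$
Since $o$ lies in the class of $x$ and $x'$, we have $|q|[\{r\}]=0$. Taking $B=\{r\}$ in (4.13) gives
$$|q|_t=O(\varepsilon\eta)\qquad(t\in\{1,2,3,4\}\setminus\{i,k\}). \tag{4.14}$$

We evaluate (4.7) by replacing $\psi$ with a linear function. By the Lipschitz bound for $\psi$, the irregular triples cause an error $o(1)$. An error $O(\eta)$ per unit of flow is also $o(1)$, since $\Phi$ has total value at most $N^8$.

*The cases $ik=12$ and $ik=34$.* We claim that, on regular triples,
$$|R(q)|\le O(\varepsilon)(\|q\|+\eta). \tag{4.15}$$
For $ik=12$, the values $q_3$ and $q_4$ are small by (4.14). Both $q_{123}$ and $q_{124}$ are close to $q[T_1\cup T_2\cup\{r\}]$ by (4.13). For $ik=34$, (4.13) shows that $q_{123}$ is close to $q_3$ and that $q_{124}$ is close to $q_4$. This proves the claim.

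Apply (4.5) with $q=x-o$ and $q'=x'-o$. If $\|q'\|\ge\eta$, its last term is $O(\varepsilon)\|x-x'\|$ by (4.15). Otherwise that term is at most $\eta$ in absolute value. Hence
$$|\psi(q)-\psi(q')-D(x-x')|\le|R(x-x')|+O(\varepsilon)\|x-x'\|+\eta.$$

For $ik=12$ we have $R(x-x')=0$ on all arcs that carry flow, because $s_3=s_4=s_{123}=s_{124}=0$. For $ik=34$ we have on these arcs
$$|R(x-x')|\le|d_e(A_{123})-d_e(A_3)|+|d_e(A_{124})-d_e(A_4)|.$$
Since $T_1\cup T_2$ is a union of common edges, Lemma 4.1 (b) gives $\mathb{E}\sum_e\Phi(e)|R(x-x')|=o(1)$.

In both cases (4.12) now yields $H_{ik}=s_1+s_2+s_3-s_{123}+o(1)$. Thus
$$H_{12}=4+o(1),\qquad H_{34}=o(1).$$

*The case $ik=13$.* On regular triples, $|q|_2$ and $|q|_4$ are small by (4.14), and $|q|_{124}$ is close to $|q|_1$ by (4.13). Hence
$$\nu_2(q)\le\tfrac12\nu_1(q)+O(\varepsilon)(\|q\|+\eta).$$
For large $n$, either $\kappa(q)=1$ or $\|q\|<\eta$. In both events $|\psi(q)-D(q)-R(q)|\le\eta$. Since $D(q)+R(q)=q_1+q_2+q_4-q_{124}$, we obtain
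$$H_{13}=s_1+s_2+s_4-s_{124}+o(1)=2+0+0-2+o(1)=o(1).$$

*The case $ik=24$.* Now $|q|_1$ and $|q|_3$ are small, and $|q|_{123}$ is close to $|q|_2$. So either $\kappa(q)=0$ or $\|q\|<\eta$, and $|\psi(q)-D(q)|\le\eta$. Therefore
$$H_{24}=s_1+s_2+s_3-s_{123}+o(1)=0+2+0-2+o(1)=o(1).$$

Substituting the four values in (4.11) completes the proof. □

We can now state the main results.

**Theorem 4.5:** *There is an absolute constant $\gamma>0$ such that, for all sufficiently large even $n$, every submodular lift of $\mathrm{PM}_n$ has size at least $2^{\gamma n}$.*

(Proof) Otherwise there is an infinite sequence of lifts with $\ln N=o(n)$. For that sequence, Lemmas 4.3 and 4.4 contradict each other. □

**Theorem 4.6:** *For even $n$, the smallest generalized independent-flow network that represents $\mathrm{PM}_n$ has size $2^{\Theta(n)}$. This holds both with and without linear side constraints.*

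(Proof) The lower bound follows from Lemma 3.1 and Theorem 4.5. For the upper bound, Fiorini and Pashkovich [6, Section 4.2] represent $\mathrm{PM}_n$ by the unit flows in an acyclic network of size $O(2^{0.695n})$. This is a generalized independent-flow network with unit gains and capacities, one source and one sink. □

## 5. Concluding Remarks

Theorem 4.5 applies to any formulation that couples base polytopes by linear equations. It therefore also covers multicommodity versions of the model and intersections of any number of matroids, with size measured by the total number of elements.

Submodular lifts pass to faces and affine images without growing. Hence the bound $2^{\Omega(n)}$ also holds for the matching polytope of $K_n$ and, by the reduction of Yannakakis [16], for the traveling salesman polytope on $n$ cities.

We have not computed $\gamma$. The proof uses exact tightness to keep the residual flows inside the classes $C(x)$, so it does not give an analogue of the approximation bound in [1]. We leave open whether such an analogue holds with exponent $\Omega(n)$.
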